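# The Value of Uncertainty to Competing Renewable Energy Suppliers: An Exact Square-Root Law for Identical Suppliers

Claude

*Autonomous unpublished manuscript*

***Abstract*—Renewable energy suppliers that compete in prices and pay a penalty for undelivered energy can earn more with random generation than with storage. This paper determines how much more. We use the two-settlement market of Zhao, Wang, Huang, and Lin, in which demand is inelastic and suppliers bid their weakly dominant quantities, and we assume a common mean generation $\mu$. We measure uncertainty by an index $\varepsilon$, the expected penalty for committing $\mu$ divided by the value of $\mu$ at the price cap. For two identical suppliers, we give the largest revenue gain over all distributions and all price equilibria, in closed form for every demand and every $\varepsilon$. The gain peaks when demand equals $\mu$. There, storage leaves both suppliers with zero revenue, whereas uncertainty can give them together a fraction $\sqrt{\varepsilon/(1-\varepsilon)}$ of the market's value at the cap, for $\varepsilon\le 1/2$. A three-point distribution attains the bound. For $n\ge3$ identical suppliers in symmetric equilibrium, we find the exact maximum for every demand of at least $(n-1)\mu$ and show that no lower demand gives more than $(n-1)\mu$ does. Finally, for a fixed number of suppliers and a fixed penalty price, the same leading constant bounds all equilibria of heterogeneous suppliers as $\varepsilon\to0$. The revenue that uncertainty can destroy is only of order $\varepsilon$.**

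## I. Introduction

### A. Background and motivation

Wind and solar suppliers sell energy a day ahead and pay a penalty when their generation falls short. Storage removes this risk, but it also changes how suppliers compete. Zhao, Wang, Huang, and Lin [1] showed that the second effect can dominate. If two suppliers smooth their outputs completely and each can cover the demand, then both earn nothing. With random generation, they offer cautious quantities and earn positive revenues. Simulations in [2] likewise show that uncertainty can raise prices.

These results give the sign of the effect but not its size. The size matters because no real storage removes all uncertainty, and because a market operator rarely knows the full generation distribution. One might expect nearly reliable suppliers to earn amounts comparable to their small penalties. We therefore ask: *given only the mean and the mean absolute deviation of generation, how much revenue can uncertainty create, and which distribution creates the most?*

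### B. Main results and contributions

We compare equilibrium revenue under random generation with equilibrium revenue when every supplier has storage. All suppliers have the same mean generation, and $\varepsilon$ is the normalized mean absolute deviation defined in (4).

- First, *for two identical suppliers, the largest gain has a closed form* (Theorem 1). The formula covers every demand, every $\varepsilon$, and every price equilibrium. For $\varepsilon\le1/2$, its peak is $\frac12\sqrt{\varepsilon/(1-\varepsilon)}$ per supplier. An expected penalty of 1% can thus give the two suppliers 10% of the market's value at the cap.
- Second, *the square-root law holds for any number $n$ of identical suppliers in symmetric equilibrium* (Theorem 2). The gain peaks at the demand that $n-1$ suppliers can just cover on average. We determine it exactly at that demand and above. The peak is $\sqrt{\kappa_n\varepsilon}+O(\varepsilon)$, where $\kappa_n=(n-1)^2n^{-n/(n-1)}$.
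- Third, *different distributions and asymmetric equilibria cannot improve the constant $\kappa_n$* as $\varepsilon\to0$, for fixed $n$ and a fixed penalty price (Theorem 3). In contrast, the loss from uncertainty is at most linear in $\varepsilon$ (Proposition 1).

The technical difficulty is that we optimize the revenue of a mixed equilibrium, which depends nonlinearly on the distribution. For suppliers without storage, [1] approximates that equilibrium numerically. Classical bounds based on the mean absolute deviation [3] concern the expectation of a fixed function and do not apply. We instead evaluate the equilibrium condition at one price, where a ray from the origin touches the price distribution.

Price competition with deterministic capacities is well understood [4]–[6], and Lemma 1 adapts standard undercutting arguments from that literature. The idea that a limit on one's own quantity softens a rival appears in [7]. The works [8], [9] study random capacities without a penalty on forward commitments. The results closest in form to ours concern other frictions in Bertrand competition. Baye and Morgan [10] construct $\varepsilon$-equilibria of the duopoly with profits of order $\sqrt\varepsilon$. Bergemann, Brooks, and Morris [11] bound prices tightly over information structures, and find a square-root effect of the probability that a consumer sees only one quote. Here, equilibria are exact, information is complete, and consumers see all prices. To our knowledge, no tight bound on the value of generation uncertainty was known for this market.

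Section II presents the model, and Section III develops the equilibrium analysis. Section IV solves the duopoly, and Section V gives numerical values. Section VI treats more suppliers and heterogeneous suppliers, and Section VII concludes. The proofs are in the Appendix.

## II. System Model

We consider one hour of the market in [1].

### A. Suppliers and consumers

There are $n\ge2$ suppliers, and $m=n-1$ denotes the number of rivals of each. Supplier $i$ has random generation $X_i\ge0$ with cumulative distribution function (CDF) $F_i$ and mean $\mu>0$. We allow atoms, so a supplier with storage is the special case $X_i\equiv\mu$. Consumers have inelastic demand $D>0$, and the main grid serves any remainder. Prices are capped at $\bar p$, and each undelivered unit costs the supplier $\lambda>\bar p$.

We choose units so that $\mu=\bar p=1$, and hence $\lambda>1$. Revenues are then measured in units of $\bar p\mu$.

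### B. Price competition game

A supplier that commits $x$ at price $p$ has revenue $px-\lambda\mathbb E(x-X_i)^+$. As in [1, Theorem 1], a supplier bidding price $p$ offers its weakly dominant quantity

$$y_i(p)=\inf\{x:F_i(x)\ge p/\lambda\},\qquad y_i(0)=y_i(0^+).\tag{1}$$

This function is nondecreasing and left-continuous. Consumers buy in increasing order of price. Tied suppliers are served one after another in any order, which may be random and may depend on the bids.

If supplier $i$ meets residual demand $R$, it sells $\min\{y_i(p),R\}$ and earns

$$\phi_i(p,R)=\int_0^R(p-\lambda F_i(x))^+dx=\int_0^p\min\{y_i(s),R\}\,ds.\tag{2}$$

The function $\phi_i$ is continuous, nondecreasing in both arguments, and at most $pR$. For $p>0$, it is strictly increasing in $R$ on $[0,y_i(p)]$. The ratio $\phi_i(p,R)/p$ is nondecreasing in $p$.

An *equilibrium* is a Nash equilibrium in possibly mixed prices on $[0,1]$. We write $G_i$ for the CDF of supplier $i$'s price $p_i$, and $\pi_i$ for its expected revenue. The equilibrium is *symmetric* if all $G_i$ coincide.

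### C. Storage and the uncertainty index

If every supplier has storage, the game has deterministic capacities [6], and each supplier earns

$$\pi^S(D)=\min\{1,(D-m)^+\}.\tag{3}$$

We call $\pi_i-\pi^S(D)$ the *gain* from uncertainty. It excludes the investment cost of storage.

The *uncertainty index* of supplier $i$ is

$$\varepsilon_i=\frac{\lambda}{2}\,\mathbb E|X_i-1|=\int_0^\lambda(1-y_i(p))^+dp=\int_0^\lambda(y_i(p)-1)^+dp.\tag{4}$$

In the original units, $\varepsilon_i=\lambda\mathbb E(\mu-X_i)^+/(\bar p\mu)$. It is proportional to the expected energy that the storage in [1] would charge or discharge in that hour.

**Definition 1** (value of uncertainty). For $\varepsilon>0$, let $W_n(D,\varepsilon)$ be the supremum of the gain when the suppliers share one distribution with mean 1 and index at most $\varepsilon$. The supremum is over all such distributions, and over all equilibria if $n=2$ or all symmetric equilibria if $n\ge3$.

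## III. Equilibrium Analysis

We first record properties of all equilibria. We then derive an upper bound on the gain and construct markets that meet it.

### A. Basic properties

Let

$$\overline R_i(p)=\Big(D-\sum_{j\ne i:\,p_j<p}y_j(p_j)\Big)^+,$$

and define $\underline R_i(p)$ in the same way with $p_j\le p$. Put $\overline U_i(p)=\mathbb E\,\phi_i(p,\overline R_i(p))$ and $\underline U_i(p)=\mathbb E\,\phi_i(p,\underline R_i(p))$. These are the revenues from bidding $p$ when supplier $i$ wins all ties and loses all ties, respectively.

**Lemma 1** (properties of all equilibria). *In every equilibrium:*

*(a) $\overline U_i(p)\le\pi_i$ for all $p$, and $\underline U_i(p)=\pi_i$ for $G_i$-almost every $p$.*

*(b) If $G_j(p)>0$ for some $j$, then $\underline U_i(p)\ge\pi_i$ for some $i$.*

*(c) $\pi_j-\pi_i\le\sup_{p\le1,\,R\ge0}\,[\phi_j(p,R)-\phi_i(p,R)]$. In particular, identical suppliers earn the same revenue.*

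Lemma 1 also confirms (3). With storage, bidding the cap secures $\pi^S(D)$, and parts (b) and (c) show that nobody earns more.

For identical suppliers, we drop the subscripts. Let $\xi_1,\dots,\xi_m$ be independent and uniform on $[0,1]$.

**Lemma 2** (equilibrium condition in quantiles). *Suppose that the suppliers are identical and earn $\pi>0$, and that $n=2$ or the equilibrium is symmetric. Then there is a nondecreasing, left-continuous function $P:(0,1]\to(0,1]$ such that, for every $u\in(0,1]$,*

$$\pi=\mathbb E\,\phi\Big(P(u),\Big(D-\sum_{j:\,\xi_j<u}y(P(\xi_j))\Big)^+\Big).\tag{5}$$

### B. An upper bound for every distribution

For $0<D<n$, let $r=\min\{1,D/m\}$ and $\gamma=(D-m)^+$. Then $D=mr+\gamma$, $\gamma(1-r)=0$, and $\pi^S(D)=\gamma$. Define

$$K(z,u)=mu\big[r-(r-\gamma)u^m\big]+z(nu^m-1)-\frac z\varepsilon\big[z+\gamma+m(1-r)u\big].\tag{6}$$

**Lemma 3** (distribution-free inequality). *In the setting of Lemma 2, let $0<D<n$ and let the index be at most $\varepsilon$. If the gain $z=\pi-\gamma$ is positive, then $K(z,u)\ge0$ for some $u\in(0,1]$.*

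Lemma 3 replaces an unknown distribution and an unknown equilibrium by the single number $u$. For each $u\in[0,1]$, the ratio $K(z,u)/z$ is strictly decreasing in $z>0$. Its maximum over $u$ decreases continuously from $+\infty$ to $-\infty$, so it has a unique zero $Z$. Lemma 3 says that the gain is at most $Z$.

### C. Three-point distributions

For $0<k<1$ and $0<q\le1$, consider

$$X=\begin{cases}k,&\text{with probability }q/\lambda,\\ 1,&\text{with probability }(1-q)/\lambda,\\ 1+\dfrac{(1-k)q}{\lambda-1},&\text{with probability }1-1/\lambda.\end{cases}\tag{7}$$

This distribution has mean 1 and index $(1-k)q$. The supplier offers $k$ at prices up to $q$, and offers 1 at prices in $(q,1]$.

**Lemma 4** (three-point equilibrium). *Let $0<D<n$, and suppose that $n=2$ or $D\ge m$. Let $D/n\le k<r$ and $q,g\in(0,1]$ satisfy*

$$q\big[(1-g^m)k+g^m(D-mk)\big]=\gamma+m(r-k)g=:\pi.\tag{8}$$

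*If all suppliers have distribution (7), then there is a symmetric equilibrium with revenue $\pi$. Moreover, $\max\{\underline U_i(q),\underline U_i(1)\}\ge\pi$ against any mixed prices of the rivals.*

Here $g$ is the probability that a rival bids at most $q$. The two sides of (8) are the revenues from bidding $q$ and from bidding the cap. Substitution shows that

$$K(z,g)=0,\quad k=r-\frac{z}{mg},\quad q=\frac{\varepsilon}{1-k}\quad\Longrightarrow\quad\text{(8) holds with }\pi=\gamma+z.\tag{9}$$

Thus Lemma 4 meets the bound of Lemma 3 whenever these parameters are admissible.

## IV. Value of Uncertainty in the Duopoly

Let $h=2\sqrt{\varepsilon(1-\varepsilon)}$ if $\varepsilon\le1/2$, and let $h=1$ otherwise.

**Theorem 1** (two identical suppliers). *For all $D>0$ and $\varepsilon>0$,*

$$W_2(D,\varepsilon)=\begin{cases}\min\Big\{\dfrac D2,\ \dfrac{\varepsilon D}{1-D+h}\Big\},&D\le1,\\[3mm] \dfrac12\Big(\sqrt{(D-1)^2+\dfrac{\varepsilon}{2-D-\varepsilon}}-(D-1)\Big),&1<D<\frac32-\varepsilon,\\[3mm] \min\{\varepsilon,(1-D/2)^+\},&\text{otherwise.}\end{cases}$$

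*For $D<2$, a distribution of the form (7) attains this value. For $\varepsilon\le1/2$,*

$$\max_{D>0}W_2(D,\varepsilon)=W_2(1,\varepsilon)=\frac12\sqrt{\frac{\varepsilon}{1-\varepsilon}}.$$

The first case is the region where storage gives zero revenue. For fixed $D<1$, the largest revenue vanishes linearly in $\varepsilon$. It is of order $\sqrt\varepsilon$ once $D$ is within order $\sqrt\varepsilon$ of the mean generation.

The intuition at $D=1$ is as follows. A shortfall whose depth and probability are both of order $\sqrt\varepsilon$ has index of order $\varepsilon$. To avoid it, a supplier bidding a low price withholds a quantity of order $\sqrt\varepsilon$. Its rival can sell that quantity at the cap, and therefore will not undercut below a price of order $\sqrt\varepsilon$.

The gain does not depend on the atoms in (7). Appendix B gives distributions with densities, as assumed in [1], for which every equilibrium comes arbitrarily close to the bound.

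Losses are not amplified in the same way.

**Proposition 1** (losses are linear). *For any $n$, any distributions with mean 1, and every equilibrium,*

$$\pi_i\ge\pi^S(D)-\varepsilon_i-\frac1{\lambda-1}\sum_{j\ne i}\varepsilon_j.$$

## V. Numerical Illustration

Table I evaluates Theorem 1. The peak at $D=1$ becomes sharper as the uncertainty decreases.

**Table I.** Largest gain $W_2(D,\varepsilon)$ per supplier, in units of $\bar p\mu$.

| $\varepsilon$ | $D=0.5$ | $D=0.9$ | $D=1$ | $D=1.1$ | $D=1.5$ |
|---|---|---|---|---|---|
| 0.001 | 0.0009 | 0.0055 | 0.0158 | 0.0027 | 0.0010 |
| 0.01 | 0.0072 | 0.0301 | 0.0503 | 0.0229 | 0.0100 |
| 0.1 | 0.0455 | 0.1286 | 0.1667 | 0.1337 | 0.1000 |

At the ratio $\lambda/\bar p=1.5$ used in [1], the index $\varepsilon=0.01$ corresponds to a mean absolute deviation of 1.33% of the mean. The extremal generation for $D=1$ falls 9.1% short with probability 7.3%, and otherwise stays within 2% of its mean. The two suppliers together then earn about 10% of $\bar pD$.

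## VI. Extensions: Oligopoly and Heterogeneous Suppliers

### A. Identical suppliers

Let

$$\kappa_n=m\max_{0\le u\le1}u(1-u^m)=m^2n^{-n/m}.$$

**Theorem 2** ($n$ identical suppliers). *For $n\ge2$ and $\varepsilon>0$, the value in Definition 1 satisfies the following.*

*(a) If $D=m+\gamma$ with $0\le\gamma<1$, then $W_n(D,\varepsilon)=\min\{Z,\,m(1-\gamma)/n\}$, where $Z$ is the unique positive solution of*

$$\frac{Z(Z+\gamma)}{\varepsilon}=\max_{0\le u\le1}\big\{mu-m(1-\gamma)u^n+Z(nu^m-1)\big\}.\tag{10}$$

*A distribution of the form (7) attains this value. If $D\ge n$, then $W_n(D,\varepsilon)=0$.*

*(b) For every $D>0$, $W_n(D,\varepsilon)\le W_n(m,\varepsilon)$.*

*(c) If $\varepsilon\le1/n$, then $\sqrt{\kappa_n\varepsilon}\le W_n(m,\varepsilon)\le\sqrt{\kappa_n\varepsilon}+m\varepsilon$. If $\varepsilon\ge1/n$, then $W_n(m,\varepsilon)=m/n$.*

At $D=m$, no supplier with storage is needed to cover the demand, and revenues are zero. Part (c) shows that an index of $1/n$ can already let the suppliers sell the entire demand at the cap.

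### B. Heterogeneous suppliers and all equilibria

Let $\bar\varepsilon$ be the average of the $m$ largest indices among $\varepsilon_1,\dots,\varepsilon_n$.

**Theorem 3** (the leading constant). *Fix $n\ge2$ and $\lambda>1$. As $\bar\varepsilon\to0$,*

$$\pi_j-\pi^S(D)\le(1+o(1))\sqrt{\kappa_n\bar\varepsilon},$$

*uniformly over all demands, all distributions $F_1,\dots,F_n$ with mean 1, all equilibria, and all suppliers $j$. The constant $\kappa_n$ cannot be reduced.*

In a duopoly, $\kappa_2=1/4$ and $\bar\varepsilon=\max\{\varepsilon_1,\varepsilon_2\}$. The bound remains sharp when one supplier has storage.

**Proposition 2** (one supplier with storage). *Let $n=2$, $D=1$, and $0<\varepsilon<1$. Suppose that supplier 1 has storage and supplier 2 has distribution (7) with $1-k=q=\sqrt\varepsilon$. Then there is an equilibrium with*

$$\pi_1=\frac{\sqrt\varepsilon}{2-\sqrt\varepsilon},\qquad \pi_1+\pi_2=\sqrt\varepsilon.$$

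To leading order, one uncertain supplier can therefore create as much revenue as two.

## VII. Conclusion

We determined the largest revenue gain that uncertain generation can give two identical competing suppliers. The gain peaks at the largest demand for which storage would eliminate all revenue, and there it grows as the square root of the uncertainty index. For more suppliers, we obtained the exact peak over symmetric equilibria of identical suppliers, and the sharp leading constant over all equilibria with equal means.

We have not determined the exact value for $n\ge3$ and $D<(n-1)\mu$, where Lemma 3 gives an upper bound. Exact values for heterogeneous suppliers, and the case of unequal means, also remain open.

## Appendix

Appendix A proves the lemmas of Section III. Appendix B proves the results for identical suppliers. Appendix C proves the results for heterogeneous suppliers.

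## Appendix A: Proofs of the Equilibrium Analysis

### 1) Proof of Lemma 1

(a) A bid $p'<p$ meets residual demand at least $\overline R_i(p)$. Letting $p'\uparrow p$ gives $\overline U_i(p)\le\pi_i$ for $p>0$. The case $p=0$ is trivial.

Given the bids and the order of service, supplier $i$ earns at most $\phi_i(p_i,\overline R_i(p_i))$. The expectation of this quantity is at most $\pi_i$, so supplier $i$ earns exactly this amount almost surely.

Consider the set $T$ of suppliers bidding some price $p>0$, and let $R$ be their common value of $\overline R_i(p)$. By the strict monotonicity in (2), each $i\in T$ sells $\min\{y_i(p),R\}$. These sales total at most $R$, so

$$\min\{y_i(p),R\}\le R-\sum_{j\in T\setminus\{i\}}\min\{y_j(p),R\}\le\underline R_i(p).$$

Hence losing ties almost surely costs nothing, and this is also true at price zero. Thus $\mathbb E\,\underline U_i(p_i)=\pi_i$. Since $\underline U_i\le\pi_i$, the claim follows.

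Below, we call a price *regular* for $i$ if $\underline U_i(p)=\pi_i$.

(b) Let $a$ be the smallest price with $G_j(a)=G_j(p)$ for all $j$. Nobody bids in $(a,p]$, so $\underline U_i(p)\ge\underline U_i(a)$ for all $i$. If some supplier has an atom at $a$, then $a$ is regular for that supplier, and we are done. Otherwise, some supplier $i$ has regular prices increasing to $a$. As nobody has an atom at $a$, passing to the limit gives $\underline U_i(a)=\pi_i$.

(c) Let $l_j$ be the lowest point of the support of $G_j$, and put $R=\overline R_j(l_j)$. Taking regular prices of $j$ in $[l_j,1]$ that converge to $l_j$ gives $\pi_j\le\mathbb E\,\phi_j(l_j,R)$. Supplier $j$ never bids below $l_j$, so $\overline R_i(l_j)\ge R$ almost surely. By (a), $\pi_i\ge\mathbb E\,\phi_i(l_j,R)$. Subtracting proves the claim. ∎

### 2) Proof of Lemma 2

We first find a supplier $i$ whose rivals all use one CDF $G$, and for whom $G$-almost every price is regular. In a symmetric equilibrium, this is Lemma 1(a).

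For $n=2$, label the suppliers $i,j$ so that $j$ has an atom at 1 only if $i$ does, and let $G=G_j$. An atom of $G$ at 1 is then regular for $i$. Let $p<1$ be regular for $j$. If $G_i$ had no mass in some interval $(p,p']$, then $\underline U_j(p')\ge(p'/p)\pi>\pi$, which is impossible. Hence $i$ has regular prices $p_t\downarrow p$. By (2),

$$\pi=\underline U_i(p_t)\le\underline U_i(p)+D(p_t-p),$$

so $p$ is regular for $i$.

Now let $P(u)=\inf\{p:G(p)\ge u\}$, represent the rivals' prices as $P(\xi_j)$, and let $V(u)$ be the right side of (5). The rivals with $\xi_j<u$ include all those bidding below $P(u)$ and none bidding above it. Therefore

$$\underline U_i(P(u))\le V(u)\le\overline U_i(P(u))\le\pi,$$

and $V(u)=\pi$ for almost every $u$. The function $V$ is left-continuous by dominated convergence, so (5) holds for every $u\in(0,1]$. Finally, $P(u)>0$ because $\pi>0$. ∎

### 3) Proof of Lemma 3

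The proof uses only (2), (5), $P\le1$, and $\int_0^{P(1)}(1-y)^+\le\varepsilon$. Define

$$\delta(p)=(r-y(p))^+,\qquad\Delta(p)=\int_0^p\delta(s)\,ds,\qquad B(u)=\int_0^u\delta(P(v))\,dv.$$

*Step 1: Restrict the range of quantiles.* At $u=1$, the residual demand in (5) is at most $\gamma+\sum_j\delta(P(\xi_j))$. Hence $z\le mB(1)$. Let $u_1>0$ be the smallest number with $mB(u_1)=z$. The function $\delta\circ P$ is nonincreasing, so it is positive on $(0,u_1)$. By left-continuity, $y\le r$ on $[0,P(u_1)]$.

*Step 2: Split the revenue.* Fix $u\le u_1$. If some $\xi_j\ge u$, the residual demand is at least $D-(m-1)r\ge r$. The supplier then sells its whole offer and earns $L(P(u))$, where

$$L(p)=\int_0^py(s)\,ds=rp-\Delta(p)\qquad(p\le P(u_1)).$$

If all $\xi_j<u$, the residual demand equals $\gamma+\sum_j\delta(P(\xi_j))$. Let $H(u)$ be the contribution of this second event to (5). Then $H$ is nondecreasing, and

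$$\pi=(1-u^m)L(P(u))+H(u),\qquad H(u)\le P(u)\big[\gamma u^m+mu^{m-1}B(u)\big].\tag{11}$$

It follows that $(1-u^m)L(P(u))$ is nonincreasing. The ratio $L(P(u))/P(u)$ is positive and nondecreasing. Hence

$$(1-u^m)P(u)\ \text{ is nonincreasing on }(0,u_1].\tag{12}$$

*Step 3: Choose the touching ray.* The function $v/P(v)$ is upper semicontinuous on $(0,u_1]$. It tends to zero as $v\to0$, because $P\ge\pi/D$. It therefore attains its maximum $\rho$ at some point, which we call $u$ from now on.

Since $P(v)\ge v/\rho$ and $\delta$ is nonincreasing, every $w\le u_1$ satisfies

$$B(w)\le\int_0^w\delta(v/\rho)\,dv=\rho\,\Delta(w/\rho)\le\rho\,\Delta(P(w)).\tag{13}$$

The bound on the index gives $\varepsilon\ge\Delta(P(u_1))+(1-r)P(u_1)$. Multiplying by $\rho$ and using (13), we obtain

$$\rho\varepsilon\ge\frac zm+(1-r)u.\tag{14}$$

Next, multiply (11) by $\rho$, and use $\rho P(u)=u$ and (13). This yields

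$$\begin{aligned}\rho\pi&\le(1-u^m)\big(ru-B(u)\big)+\gamma u^n+mu^mB(u)\\&=u\big[r-(r-\gamma)u^m\big]+B(u)(nu^m-1).\end{aligned}\tag{15}$$

*Step 4: Replace $B(u)$ by $z/m$.* If $u=u_1$, the two are equal. If $u<u_1$, then (12) gives, for all $v\in(u,u_1]$,

$$(1-v^m)v\le\rho(1-v^m)P(v)\le\rho(1-u^m)P(u)=(1-u^m)u.$$

Thus the derivative of $v(1-v^m)$ at $u$ is nonpositive, which means $nu^m-1\ge0$. Since $B(u)\le z/m$, the replacement preserves (15) in this case too.

Combining the result with (14) gives

$$\frac{(z+\gamma)\,[z+m(1-r)u]}{\varepsilon}\le m\rho\pi\le mu\big[r-(r-\gamma)u^m\big]+z(nu^m-1).$$

Because $\gamma(1-r)=0$, this is $K(z,u)\ge0$. ∎

### 4) Proof of Lemma 4

Let $Y(v)=k$ for $v\le g$ and $Y(v)=1$ for $v>g$. Define

$$V(u,p)=\mathbb E\,\phi\Big(p,\Big(D-\sum_{j:\,\xi_j<u}Y(\xi_j)\Big)^+\Big).$$

We have $0<D-mk\le k<D-(m-1)k$, and $\phi(p,R)=pR$ for $R\le k$. Hence

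$$V(u,p)=p\big[k-(nk-D)u^m\big]\qquad(u\le g,\ p\le q).$$

Since $n=2$ or $D\ge m$, we also have $V(1,1)=\gamma+m(r-k)g$. Thus (8) says that $V(g,q)=V(1,1)=\pi$.

The function $V$ is continuous, nonincreasing in $u$, and strictly increasing in $p$, with $V(u,0)=0$. So $V(u,P(u))=\pi$ defines a continuous nondecreasing function $P$ on $[0,1]$, with $P(g)=q$ and $P(1)=1$.

For $g\le u<u'$, consider the event that $\xi_1\in(u,u')$ and all other $\xi_j$ are below $g$. On this event, passing from $u$ to $u'$ lowers the residual demand from above $k$ to below $k$. Thus $P$ is strictly increasing on $[g,1]$, and $y(P(v))=Y(v)$ for all $v$. On $[0,g]$, the function $P$ is strictly increasing if $nk>D$ and equals $q$ if $nk=D$.

Let the rivals bid $P(\xi_j)$. Ties have positive probability only at price $q$ when $nk=D$, and then each tied supplier sells $k$ in any order. Every price in $[P(0),1]$ therefore earns $\pi$, and lower prices earn less. This is a symmetric equilibrium.

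Finally, let arbitrary rivals bid at most $q$ with probabilities $g_j$, whose average is $\bar g$. By the inequality of arithmetic and geometric means,

$$\underline U_i(q)=q\Big[k-(nk-D)\prod_{j\ne i}g_j\Big]\ge q\big[k-(nk-D)\bar g^{\,m}\big].$$

This is at least $\pi$ if $\bar g\le g$. If $\bar g\ge g$, then $\underline U_i(1)=\gamma+m(r-k)\bar g\ge\pi$. ∎

## Appendix B: Proofs for Identical Suppliers

We prove Theorem 2 first, because Theorem 1 uses it.

### 1) Proof of Theorem 2

For any distribution with mean 1, monotonicity of $y$ gives

$$\pi\le\int_0^1y(p)\,dp\le\frac1\lambda\int_0^\lambda y(p)\,dp=1.\tag{16}$$

Hence no gain is positive when $D\ge n$, and $X\equiv1$ gives gain zero. For $D<n$, total revenue is at most $D$, so the gain is at most $D/n-\gamma$.

(a) Here $r=1$ and $D/n-\gamma=m(1-\gamma)/n$. Equation (10) is $\max_uK(Z,u)=0$, so Lemma 3 gives the upper bound. Also $K(m\varepsilon,1)=0$, and hence $Z\ge m\varepsilon$. For attainment, we consider two cases.

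*Case $\varepsilon\ge(1-\gamma)/n$.* Apply Lemma 4 with $k=D/n$ and $q=g=1$. The index is $(1-\gamma)/n$, and the gain is $m(1-\gamma)/n$.

*Case $\varepsilon\le(1-\gamma)/n$.* Let $g$ maximize $K(Z,\cdot)$. Then $g>0$, because $K(Z,0)<0$. Put $e=Z/(mg)$, $k=1-e$, and $q=\varepsilon/e$. We have $q=m\varepsilon g/Z\le1$.

It remains to check $k\ge D/n$, that is, $ne\le1-\gamma$. If $g=1$, then $Z=m\varepsilon$ and $e=\varepsilon$, so this holds. If $g<1$, the first-order condition is $ng^m(1-\gamma-me)=1$. Thus $1-\gamma-me\ge1/n$, which also implies $e\le1/n$. Together these give $e\le1-\gamma-me$, as required. By (9) and Lemma 4, the gain $Z$ is attained.

(b) Let $K_0$ and $Z_0$ denote $K$ and $Z$ at $D=m$. Consider a positive gain $z$ at any demand $D<n$. Then $z\le D/n-\gamma\le m/n$. If $z\le m\varepsilon$, then $z\le Z_0$. Otherwise,

$$K(z,u)-K_0(z,u)=\gamma\Big(mu^n-\frac z\varepsilon\Big)-m(1-r)u\Big(1-u^m+\frac z\varepsilon\Big)\le0.$$

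Lemma 3 then gives $K_0(z,u)\ge0$ for some $u$, so again $z\le Z_0$.

(c) For $\varepsilon\ge1/n$, use the first case of (a). For $\varepsilon\le1/n$, the second case gives $W_n(m,\varepsilon)=Z_0$. Taking $u=n^{-1/m}$ in (10) gives $Z_0^2/\varepsilon\ge\kappa_n$. Using $nu^m-1\le m$ gives $Z_0^2/\varepsilon\le\kappa_n+mZ_0$. These imply the stated bounds. ∎

### 2) Proof of Theorem 1

*Case $D\le1$ and $\varepsilon\le1/2$.* Here

$$K(z,u)=Du(1-u)+z(2u-1)-\frac z\varepsilon\big[z+(1-D)u\big].$$

Put

$$z^*=\frac{\varepsilon D}{1-D+h},\qquad g=\frac{\varepsilon+h/2}{1-D+h}.$$

The identity $(\varepsilon+h/2)^2=\varepsilon(1+h)$ gives $K(z^*,u)=-D(u-g)^2$. Since $h\ge2\varepsilon$, we have $g\le1$ and $z^*\le D/2$. Thus $Z=z^*$.

The parameters in (9) are $k=Dh/(2\varepsilon+h)$ and $q=\varepsilon/(1-k)$. They satisfy $D/2\le k<D$. Also $q\le1$, because $1-k\ge2\varepsilon/(2\varepsilon+h)\ge\varepsilon$. Lemma 4 shows that $z^*$ is attained.

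*Case $D\le1$ and $\varepsilon>1/2$.* Take an equilibrium with $\pi>0$, and let $t=2\varepsilon>1$. Replace $P$, $y(\cdot)$, and $\pi$ by $P/t$, $y(t\,\cdot)$, and $\pi/t$. With $\phi$ given by the last expression in (2), this preserves (5). The hypotheses used in the proof of Lemma 3 now hold with index bound $1/2$. The preceding case gives $\pi/t\le D/(2(2-D))$, so $\pi\le\varepsilon D/(2-D)$. We also have $\pi\le D/2$.

Lemma 4 attains the smaller of these bounds with $k=D/2$ and $q=g=\min\{1,2\varepsilon/(2-D)\}$. The index $(1-k)q$ is at most $\varepsilon$.

*Case $D=1+\gamma$ with $0<\gamma<1$.* We solve (10), whose maximizer is

$$u=\min\Big\{1,\frac{1+2Z}{2(1-\gamma)}\Big\}.$$

If $\gamma\ge1/2-\varepsilon$, then $Z=\varepsilon$ solves (10) with $u=1$. If $\gamma<1/2-\varepsilon$, inserting the interior maximizer reduces (10) to

$$4Z(Z+\gamma)=\frac{\varepsilon}{1-\gamma-\varepsilon}.$$

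The positive root is the middle expression of the theorem. It is below $1/2-\gamma$, because $\gamma<1/2-\varepsilon$ gives $\varepsilon<(1-2\gamma)(1-\gamma-\varepsilon)$. Hence the maximizer is indeed interior, and $Z<(1-\gamma)/2$. Theorem 2(a) gives both formulas.

The case $D\ge2$ and the location of the peak follow from Theorem 2. ∎

### 3) Distributions with densities

Let $X$ be an extremal distribution (7) with revenue $\pi$, and let $X'=(1-\eta)X+\eta N$ with $0<\eta<1$. Here $N$ is independent of $X$ and uniform on an interval centered at 1, short enough that $N\ge0$ and its index is at most $\varepsilon$. Then $X'$ is bounded, has a density, has mean 1, and has index at most $\varepsilon$.

Since $|X'-X|=O(\eta)$, the offers (1) change by $O(\eta)$ uniformly. So does $\underline U_i$, against any prices of the rivals. By the last claim of Lemma 4, every equilibrium under $X'$ gives each supplier at least $\pi-O(\eta)$.

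## Appendix C: Proofs for Heterogeneous Suppliers

Put $\delta_j=(1-y_j)^+$. By (4) and monotonicity, for $0<p\le1$,

$$\delta_j(p)\le\frac{\varepsilon_j}{p},\qquad y_j(p)\le1+\frac{\varepsilon_j}{\lambda-1},\qquad-\varepsilon_j\le\phi_j(p,R)-p\min\{1,R\}\le\frac{\varepsilon_j}{\lambda-1}.\tag{17}$$

### 1) Proof of Proposition 1

By (17), bidding the cap leaves supplier $i$ a residual demand of at least $\big(D-m-\sum_{j\ne i}\varepsilon_j/(\lambda-1)\big)^+$. The lower bound on $\phi_i$ in (17) completes the proof. ∎

### 2) Proof of Theorem 3

Sharpness follows from Theorem 2(c). Suppose that the upper bound fails. Then there are $c>0$ and a sequence of markets and equilibria, with $\bar\varepsilon\to0$, in which some gain is at least $(1+c)\sqrt{\kappa_n\bar\varepsilon}>0$. By (16), $D<n$. Write $\sigma=D-m$ and $z_j=\pi_j-\sigma^+$. All implied constants below depend only on $n$ and $\lambda$.

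*Step 1: Locate the demand and the lowest price.* Let $l$ be the lowest point of all the supports. A supplier whose support contains $l$ earns at most $\phi_j(l,D)$, and every supplier earns at least $\overline U_i(l)=\phi_i(l,D)$. Each index is at most $m\bar\varepsilon$. Lemma 1(c) and (17) therefore give

$$\pi_j=l\min\{1,D\}+O(\bar\varepsilon)\qquad\text{for all }j.$$

Thus every supplier has

$$z_j\ge(1+c-o(1))\sqrt{\kappa_n\bar\varepsilon},\qquad l\ge(1-o(1))z_j.\tag{18}$$

By Lemma 1(b) at $p=1$, some supplier $i$ satisfies

$$0<\pi_i\le\mathbb E\Big(\sigma+\sum_{j\ne i}\delta_j(p_j)\Big)^+.\tag{19}$$

With (17), this gives $z_i+(-\sigma)^+\le m\bar\varepsilon/l$. By (18), it follows that $l=\Theta(\sqrt{\bar\varepsilon})$ and $(-\sigma)^+=O(\sqrt{\bar\varepsilon})$. Also $\sigma^+\le\pi_i=O(\sqrt{\bar\varepsilon})$. Hence $D=m+O(\sqrt{\bar\varepsilon})$ and $\pi_j=l+O(\bar\varepsilon)$ for all $j$.

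*Step 2: Approximate the revenues.* At prices $p\ge l$, every offer is $1+O(\sqrt{\bar\varepsilon})$. A supplier served after all its rivals meets residual demand $O(\sqrt{\bar\varepsilon})$. Any other supplier meets at least $1-O(\sqrt{\bar\varepsilon})$. Put $\Pi_j(p)=\prod_{k\ne j}G_k(p)$. Uniformly on $[l,1]$,

$$\frac{\underline U_j(p)}p=1-\Pi_j(p)+O(\sqrt{\bar\varepsilon}),\qquad\frac{\overline U_j(p)}p=1-\Pi_j(p^-)+O(\sqrt{\bar\varepsilon}).$$

Let $\theta(p)=1-l/p$. By Lemma 1(a), there is $\omega=O(\sqrt{\bar\varepsilon})$ such that

$$\Pi_j(p^-)\ge\theta(p)-\omega\ \text{ always},\qquad\Pi_j(p)\le\theta(p)+\omega\ \text{ if }\underline U_j(p)\ge\pi_j.\tag{20}$$

*Step 3: Compare the price distributions.* Fix $\eta=(\kappa_n/m)^m$, and let $(1+\eta)l\le p\le1$. We claim that $G_j(p)\le(1+o(1))G_k(p)$ for all $j,k$, uniformly in $p$. This is clear if $G_k(p)=1$.

Otherwise, let $p'>p$ be regular for $k$. The products $G_j\Pi_j$ and $G_k\Pi_k$ coincide. Taking their left limits at $p'$ and using (20) gives

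$$G_j(p)\,(\theta(p')-\omega)\le G_k(p'^-)\,(\theta(p')+\omega).$$

Here $\theta(p')\ge\eta/(1+\eta)$. Regular prices have full $G_k$-measure, so the infimum of $G_k(p'^-)$ over regular $p'>p$ is $G_k(p)$. This proves the claim.

*Step 4: Bound the gain.* For the same $p$, Lemma 1(b) and (20) give $\Pi_k(p)\le\theta(p)+\omega$ for some $k$. By Step 3, $G_j(p)^m\le\theta(p)+o(1)$ for every $j$. Hence

$$\frac lp\,G_j(p)=G_j(p)(1-\theta(p))\le G_j(p)\big(1-G_j(p)^m\big)+o(1)\le\frac{\kappa_n}m+o(1).$$

For $l\le p<(1+\eta)l$, the same bound follows from $G_j(p)\le G_j((1+\eta)l)\le\eta^{1/m}+o(1)$. Therefore $G_j(p)\le\rho p$ on $[0,1]$, with $\rho=(\kappa_n/m+o(1))/l$.

The $v$-quantile of $G_j$ is thus at least $v/\rho$. As in (13), this gives $\mathbb E\,\delta_j(p_j)\le\rho\varepsilon_j$. By (19),

$$z_i\le\rho\, m\bar\varepsilon=\frac{(\kappa_n+o(1))\bar\varepsilon}{l}.$$

Since $l\ge(1-o(1))z_i$, we obtain $z_i\le(1+o(1))\sqrt{\kappa_n\bar\varepsilon}$. This contradicts (18). ∎

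### 3) Proof of Proposition 2

Put $e=\sqrt\varepsilon$ and $l=e/(2-e)$. Let $G_1(p)=1-\phi_2(l,1)/\phi_2(p,1)$ on $[l,1)$, with the remaining mass at 1. Let

$$G_2(p)=\begin{cases}(1-l/p)/(1-e),&l\le p\le e,\\ 1+l-l/p,&e\le p\le1.\end{cases}$$

This is a continuous CDF with $eG_2(e)=l$. At any $p\in[l,1]$, supplier 1 earns

$$p\big[1-G_2(p)+eG_2(\min\{p,e\})\big]=l.$$

At any $p\in[l,1)$, supplier 2 earns $(1-G_1(p))\phi_2(p,1)=(1-e)l$, and it earns no more at the cap. Prices below $l$ earn less for both. Thus the pair is an equilibrium, with total revenue $(2-e)l=e$. ∎
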